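# The Price of Both Worlds in Federated Policy Evaluation: Exponential with Symmetry, Polynomial Without

Claude

*Autonomous unpublished manuscript*

## Abstract

We study personalized federated policy evaluation, where $N$ agents share updates while each learns its own value function. Labbi, Mangold and Moulines showed that a fixed mixture of local and averaged updates, PF-LSA, always personalizes and achieves a linear speedup when the agents are similar. Their analysis requires contraction in a common Euclidean norm. We ask what this guarantee costs under the sup-norm contraction of Bellman operators, and we answer for all time-invariant linear mixing rules, with arbitrary memory. If a rule treats the agents symmetrically, then either its speedup is bounded independently of $N$, or its worst-case sample complexity is multiplied by $\exp(\pi^2/\sqrt{8(1-\gamma)})$, up to factors polynomial in the horizon. An explicit rule attains this exponent, including its constant. Giving the agents different roles reduces the price to a polynomial. Our analysis starts from an exact formula for the critical discount factor of any rule, which also shows that PF-LSA itself has the sharp threshold $\gamma=1/\sqrt2$.

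## 1 Introduction

Policy evaluation is a basic instance of linear stochastic approximation (LSA): one solves $(I-\gamma P)\theta=r$ from sampled transitions. Several agents can reduce their sampling costs by averaging their updates. When their environments differ, however, averaging yields a single value function that may fit none of them.

Labbi, Mangold and Moulines (2026) proposed a simple remedy. In PF-LSA, each agent moves along a fixed convex combination of its own update and the average update. One tuning reaches root-mean-square error $\epsilon$ in $\widetilde O(1/(N\epsilon^2))$ rounds for similar agents, and in $\widetilde O(1/\epsilon^2)$ rounds otherwise. The method has no phases and no similarity test, and all agents run the same recursion.

This guarantee assumes that every system matrix has a positive definite symmetric part. For temporal difference (TD) learning, that holds when states are weighted by their stationary probabilities. It can fail when all states are updated at the same rate, as in value iteration and synchronous TD. The agents then share only a contraction in the sup norm. This is enough for independent learning and for federated averaging to be stable at every discount factor. *Is it enough for a fixed mixing rule to achieve the best of both worlds, and at what price?*

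Our contributions are the following.

- We compute the critical discount factor of every time-invariant linear mixing rule, for any number of agents and any network (Theorem 4.1).
- We determine the price of the best of both worlds for symmetric rules. Up to polynomial and logarithmic factors, it is $\min\{N,\exp(\pi^2/\sqrt{8(1-\gamma)})\}$ (Theorems 4.3 and 4.4).
- We construct an asymmetric rule whose price is polynomial in $1/(1-\gamma)$ (Theorem 4.6).
- We show that PF-LSA keeps its guarantee for $\gamma<1/\sqrt2$. Above this value it can diverge at every step size, even if all agents have the same value function. Multi-step returns repair it (Section 5).

Section 2 reviews related work and Section 3 sets up the problem. Section 4 contains the general results, Section 5 applies them to PF-LSA, and Section 6 discusses their scope. Longer proofs are in the appendices.

## 2 Related Work

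**Federated and Personalized Reinforcement Learning.** Sup-norm analyses of federated Q-learning give linear speedups toward one shared solution (Khodadadian et al., 2022; Woo et al., 2023). Personalized guarantees are available with a shared representation (Xiong et al., 2024; Wang et al., 2026) or shared dynamics (Woo et al., 2026). Closest to us, Zhang and Azizan (2025) and Labbi et al. (2026) allow arbitrary heterogeneity. Both assume positive definite symmetric parts. We work without that assumption, so our negative results do not contradict theirs.

**Divergence of Shared Updates.** Sharing parameters can destabilize TD learning (Baird, 1995), and multi-step returns are a familiar remedy (van Hasselt et al., 2018). Achiam et al. (2019) give a diagonal-dominance condition under which preconditioned Bellman updates contract. Saha et al. (2026) give a condition of the same type for sharing across actions. These conditions are only sufficient. For PF-LSA with $\beta=1/N$ and $N\ge4$, diagonal dominance fails at every discount factor.

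**Robust Control.** Perron-root formulas for robust stability are classical (Khammash and Pearson, 1991; Karow et al., 2006). Theorem 4.1 borrows their small-gain and phase-alignment arguments. The additional step is to realize the worst case with real, fixed transition matrices. Using conformal maps to bound achievable robustness goes back to Tannenbaum (1980), and the series in Appendix B is a classical expansion of Jacobi's function $\mathrm{dn}$. We know of no earlier version of the trade-off in Theorems 4.3–4.6.

## 3 Background on Personalized Federated Policy Evaluation

Fix $\gamma\in(0,1)$ and the horizon $H=1/(1-\gamma)$. A *federation* consists of a finite state space $\mathcal S$ and, for each agent $c\in[N]$, a stochastic matrix $P_c$ and rewards $r_c\in[0,1]^{\mathcal S}$. Agent $c$ seeks $\theta_c^\star=(I-\gamma P_c)^{-1}r_c$.

We stack vectors over agents and write $P=\operatorname{diag}(P_1,\dots,P_N)$. An $N\times N$ matrix acts on the agent index, and $J=\mathbf 1\mathbf 1^\top/N$. The norm $\|\cdot\|$ is the sup norm or its operator norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The following two assumptions hold throughout.

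**A1 (Synchronous sampling).** At round $t$, for each state $x$, agent $c$ draws $(R,x')\in[0,1]\times\mathcal S$ with $\mathbb ER=r_c(x)$ and $x'\sim P_c(x,\cdot)$. These pairs are independent over $(t,c,x)$. The agent forms the target $y_c^t(x)=R+\gamma\theta_c^t(x')$.

**A2 (Mixing rule).** The iterates are
$$\theta^t=\sum_{k=1}^tG_k\,y^{t-k},\qquad \theta^0=0,$$
where the matrices $G_k\in\mathbb R^{N\times N}$ decay geometrically and $\sum_kG_k=I$.

The last condition makes $\theta^\star$ the only possible limit of the mean iterates. We identify a rule with its generating function $G(w)=\sum_{k\ge1}G_kw^k$. Memory allows for features such as momentum and delayed communication.

A rule is *symmetric* if $G_{\pi(c)\pi(j)}=G_{cj}$ for all $\pi$ in a transitive group of permutations. This covers every rule in which the agents process their own targets and the server average in the same way.

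Let $E_\eta(w)=\eta w/(1-(1-\eta)w)$ for $\eta\in(0,1]$. Independent learning is the rule $E_\eta I$. PF-LSA, with $\beta\in(0,1]$, is
$$\theta^{t+1}=\theta^t-\eta W(\theta^t-y^t),\qquad W=\beta I+(1-\beta)J,$$
which is the symmetric rule $G=E_\eta J+E_{\eta\beta}(I-J)$.

We measure error and heterogeneity by
$$\operatorname{err}_t=\max_{c,x}\mathbb E^{1/2}\big[(\theta^t_c(x)-\theta_c^\star(x))^2\big],\qquad \zeta=\max_c\big(\|r_c-r_1\|+\|P_c-P_1\|\big).$$
Let $T_{\rm all}$ be the least $T$ such that $\operatorname{err}_t\le\epsilon$ for all $t\ge T$, on every federation and for every sampling law allowed by A1. Define $T_{\rm hom}$ in the same way over federations with $\zeta=0$. The rule may depend on $(N,\gamma,\epsilon)$, but not on the federation. The best of both worlds means that $NT_{\rm hom}$ and $T_{\rm all}$ are both of order $\epsilon^{-2}$.

## 4 Linear Mixing Rules

Write $y^t=r+\gamma P\theta^t+\xi^t$, where $\xi^t$ is centered given the past. Solving the recursion as a formal power series gives
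$$\theta^t=\sum_{k=1}^tK_k(r+\xi^{t-k}),\qquad K(w)=\sum_{k\ge1} K_kw^k=(I-\gamma G(w)P)^{-1}G(w).\tag{1}$$

### 4.1 Convergence Is Decided by a Perron Root

Let $|G(w)|$ be the matrix of entrywise moduli, let $\operatorname{spr}$ denote the spectral radius, and set
$$\mu(G)=\max_{|w|\le1}\operatorname{spr}|G(w)|.$$

**Theorem 4.1 (Critical discount factor).** *If $\gamma\mu(G)<1$, then $\mathbb E\theta^t\to\theta^\star$ geometrically on every federation. If $\gamma\mu(G)>1$, then $\limsup_t\|\mathbb E\theta^t\|^{1/t}>1$ on some federation.*

*Proof.* Suppose that $x=\gamma G(w)Px$ with $x\ne0$. The vector $u_c=\|x_c\|$ satisfies $u\le\gamma|G(w)|u$, so $\gamma\operatorname{spr}|G(w)|\ge1$. Hence, if $\gamma\mu(G)<1$, the function $K$ is holomorphic near the closed unit disc. Then (1) gives $\mathbb E\theta^t\to K(1)r=\theta^\star$ geometrically.

Now let $\gamma\mu(G)>1$. Choose $|w_0|<1$ with $\kappa=\operatorname{spr}|G(w_0)|>1/\gamma$, and a nonzero $u\ge0$ with $|G(w_0)|u=\kappa u$. Write $G_{jc}(w_0)=|G_{jc}(w_0)|\sigma_{jc}$ with $|\sigma_{jc}|=1$. Choose $m\ge3$ with $\gamma\kappa\cos(\pi/m)\ge1$, and put $\omega=e^{2\pi i/m}$ and $\mathcal S=[N]\times\mathbb Z_m$.

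The convex hull of the powers of $\omega$ contains the disc of radius $\cos(\pi/m)$. We can therefore choose row $(j,k)$ of $P_c$ to be a probability distribution on $\{c\}\times\mathbb Z_m$ with
$$\sum_lP_c\big((j,k),(c,l)\big)\,\omega^l=\frac{\bar\sigma_{jc}\,\omega^k}{\gamma\kappa}.$$
Set $z_c(j,k)=u_c\bar\sigma_{jc}\omega^k/\kappa$ and $x=G(w_0)z$. The eigenvector equation gives $x_j(j,k)=u_j\omega^k$. It follows that $\gamma Px=z$, so $x=\gamma G(w_0)Px$ with $x\neq0$.

Since $(I-\gamma GP)^{-1}=I+\gamma KP$, the meromorphic function $K$ has a pole at $w_0$. So does $Kr$ for some coordinate vector $r$. With these rewards, the series $\sum_t\mathbb E\theta^tw^t=K(w)r/(1-w)$ has radius of convergence below one. ∎

### 4.2 Non-Asymptotic Sample Complexity

**A Two-Clock Bound.** All our upper bounds come from one estimate. It is a sup-norm counterpart of the fast and slow clocks of Labbi et al. (2026).

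**Lemma 4.2.** *Let $\eta,\rho\in(0,1]$, and let every row of $G$ sum to $E_\eta$. Suppose that $G$ is holomorphic near the disc $|w|\le1+\rho$, and that $\|G\|\le10$ and $\|(I-\gamma GP)^{-1}\|\le\Gamma$ on this disc. Set*
$$B=\Gamma\log(e/\rho),\qquad v=\frac1{2\pi}\int_0^{2\pi}\max_c\sum_j|G_{cj}(e^{i\varphi})|^2\,d\varphi .$$
*If $\Gamma^2v\le1/4$, then for every $t\ge0$,*
$$\operatorname{err}_t\lesssim\min\big\{He^{-\eta t/H}+BH\zeta,\ \ B(1+\rho)^{-t}\big\}+B\Gamma\sqrt v .$$

For the rest of this section, assume that $\gamma\in[0.9,1)$ and $0<\epsilon\le(1-\gamma)^2/2$. We write $\mathrm{poly}$ for a factor $(H\log(1/\epsilon))^{C}$ with $C$ absolute, and define
$$h=\operatorname{arccosh}(1/\gamma),\qquad \Lambda=\frac{\pi^2}{2h}=\frac{\pi^2}{\sqrt{8(1-\gamma)}}+O(1).$$

**Symmetric Rules.** Our main result is the following alternative.

**Theorem 4.3 (Lower bound).** *For every $N$ and every symmetric rule,*
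$$T_{\rm hom}\gtrsim\frac{1}{H^{7/2}\epsilon^2}\qquad\text{or}\qquad T_{\rm all}\gtrsim\frac{e^{\Lambda}}{H^3\epsilon^2}.$$

Independent learning needs $\mathrm{poly}\cdot\epsilon^{-2}$ rounds. In the first case, the speedup is therefore at most $\mathrm{poly}$, however many agents take part. In the second case, personalization is exponentially slower than learning alone.

The proof follows the weight $D=G_{11}$ that an agent gives to its own targets. Personalization forces $D\approx1$ at low frequencies, and small variance forces $D\approx0$ at high frequencies. For a rule with a large speedup, Theorem 4.1 essentially confines the values in between to the thin ellipse
$$\mathcal E_h=\{z\in\mathbb C:\ |z|+|1-z|<\cosh h\}.$$
A holomorphic function needs a frequency ratio of about $e^\Lambda$ to pass from one focus to the other.

This also indicates how to build an optimal rule. For $b>0$, let $\ell_b(w)=b/(b+1-w)$, which is an exponential moving average. With $\lambda=\Lambda+\pi^2/2$, set
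$$\Phi(z)=\cos^2\!\Big(\frac{\pi}{2\lambda}\operatorname{arccosh}\big(\cosh\lambda-(\cosh\lambda-1)z\big)\Big),$$
$$G=E_\eta\,\big[\Phi(\ell_\alpha)\,I+(1-\Phi(\ell_\alpha))\,J\big].\tag{2}$$

**Theorem 4.4 (Matching rule).** *For suitable $\alpha$ and $\eta$ depending only on $(N,\gamma,\epsilon)$, the symmetric rule (2) satisfies*
$$T_{\rm hom}\le\mathrm{poly}\cdot\Big(1+\frac1{N\epsilon^2}\Big),\qquad T_{\rm all}\le\mathrm{poly}\cdot\frac{e^\Lambda}{\epsilon^2}.$$
*The first bound also holds over all federations with $\zeta\le\epsilon/\mathrm{poly}$.*

As in PF-LSA, each agent uploads one vector per round and receives one average. Choosing the better of rule (2) and independent learning gives the price of both worlds.

**Corollary 4.5.** *If $N\le\epsilon^{-2}$, then, up to a factor $\mathrm{poly}$ in each direction,*
$$\inf_{G\ \mathrm{symmetric}}\ \max\{NT_{\rm hom},\,T_{\rm all}\}\quad\text{equals}\quad\frac1{\epsilon^2}\min\Big\{N,\ \exp\frac{\pi^2}{\sqrt{8(1-\gamma)}}\Big\}.$$

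**Rules Without Symmetry.** The class of problems is invariant under relabelling the agents. Assigning them different roles nevertheless removes the exponential factor.

Split the agents into groups $0,\dots,m$ of nearly equal size, and let $\bar y_i$ be the average target of group $i$. Put
$$\delta=\frac{1-\gamma}{10},\quad m=\Big\lceil\frac{\log(4/\delta)}{\delta}\Big\rceil,\quad a_1=\ell_\alpha,\quad a_2=\ell_{\alpha/\delta^2},\quad a_3=\ell_{16\alpha/\delta^5}.$$
In terms of generating functions, the rule is
$$\theta_c=\begin{cases}E_\eta\,[\,a_3y_c+(1-a_3)\bar y_m\,],&c\text{ in group }0,\\ E_\eta\,[\,a_1y_c+(a_2-a_1)\bar y_0+(1-a_2)\bar y_{i-1}\,],&c\text{ in group }i\ge1.\end{cases}\tag{3}$$
If $N\le m$, we use independent learning instead.

**Theorem 4.6 (Polynomial price).** *For suitable $\alpha$ and $\eta$ depending only on $(N,\gamma,\epsilon)$, this rule satisfies*
$$T_{\rm hom}\le\mathrm{poly}\cdot\Big(1+\frac1{N\epsilon^2}\Big),\qquad T_{\rm all}\le\frac{\mathrm{poly}}{\epsilon^2}.$$

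On short time scales, the groups form a ring long enough for discounting to damp any feedback. On longer time scales, group $0$ stops listening to the others, which opens the ring. The remaining agents personalize on a still longer time scale.

## 5 Application to PF-LSA

**The Critical Discount Factor.** Theorem 4.1 locates the point where PF-LSA fails.

**Corollary 5.1.**

1. *If $\gamma<1/\sqrt{2-\beta}$, the mean iterates of PF-LSA converge to $\theta^\star$ for every $N$, every federation and every $\eta\in(0,1]$. In particular, this holds for all $\beta$ when $\gamma\le1/\sqrt2$.*
2. *If $\gamma>1/\sqrt{2-\beta}$, $\eta=1$ and $N$ is large enough, they are unbounded on some federation.*
3. *Let $\gamma>1/\sqrt2$, $N\ge 5/(2\sqrt2\gamma-2)$ and $\beta=1/N$. There is a deterministic federation with $8N$ states and $\theta_1^\star=\dots=\theta_N^\star$ on which $\|\theta^t\|\to\infty$ for every $\eta>0$.*

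For example, ten agents with $\gamma=0.9$ and the recommended $\beta=1/N$ can diverge without any noise. On that federation, independent learning and averaging the updates of one shared model both converge to the correct answer.

**Multi-Step Returns.** Below the threshold, PF-LSA achieves the best of both worlds for each agent. Longer rollouts bring any discount factor below it.

**Corollary 5.2.** *Let $\epsilon\le1/2$, and let $\widetilde O$ hide powers of $\log(H/\epsilon)$.*

1. *If $\gamma\le\gamma_0<1/\sqrt2$, one tuning of PF-LSA gives $T_{\rm hom}=\widetilde O(1+1/(N\epsilon^2))$ and $T_{\rm all}=\widetilde O(1/\epsilon^2)$, with constants depending only on $\gamma_0$.*
2. *For any $\gamma<1$, PF-LSA with $\lceil H\rceil$-step returns reaches error $\epsilon$ on every federation with $\widetilde O(H^3/\epsilon^2)$ transitions per agent and state. With the same tuning, $\widetilde O(H+H^3/(N\epsilon^2))$ transitions suffice when $\zeta=0$.*

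The rate $H^3/\epsilon^2$ is the usual generative-model rate for a single agent (Azar et al., 2013). Unlike the high-heterogeneity bound of Labbi et al. (2026), the worst-case bound here has no heterogeneity factor and holds for each agent separately.

## 6 Conclusion and Perspectives

Under sup-norm contraction, a fixed symmetric rule can combine personalization with linear speedup only at a price exponential in $\sqrt H$. We determined the exponent exactly and showed that it disappears when the agents take different roles.

Theorem 4.3 concerns the rules of A2 and is not an information-theoretic bound. It does not cover schedules that change over time, or methods that report a different vector from the one they bootstrap. We have not matched the polynomial factors, and Theorem 4.1 leaves the boundary case $\gamma\mu(G)=1$ undecided. Our negative results apply to Q-learning, by taking a single action. Extending the upper bounds to control remains open.

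## A Proof of the Two-Clock Bound

Evaluating at $w=1$ shows that $B\ge\Gamma\ge H$. Let $S_t=\sum_{k\le t}K_k$, so that $\mathbb E\theta^t=S_tr$.

**The slow clock.** The matrix $S_t-K(1)$ is the coefficient of $w^t$ in $(K(w)-K(1))/(1-w)$. On the circle $|w|=1+\rho$ we have $\|K\|\le10\Gamma$, and the mean of $|1-w|^{-1}$ is $\lesssim\log(e/\rho)$. Cauchy's formula gives
$$\|S_t-K(1)\|\lesssim B(1+\rho)^{-t}.$$
Hence $\|\mathbb E\theta^t-\theta^\star\|\lesssim B(1+\rho)^{-t}$ and $\|S_t\|\lesssim B$.

**The fast clock.** Let $u^0=0$ and $u^{t+1}=(1-\eta)u^t+\eta(r_1+\gamma P_1u^t)$. This map contracts with factor $1-\eta/H$, so
$$\|u^t-\theta_1^\star\|\le He^{-\eta t/H},\qquad \sum_t\|u^{t+1}-u^t\|\le H.$$
Put $d_c^t=r_c-r_1+\gamma(P_c-P_1)u^t$. The rows of $G$ sum to $E_\eta$, so $(u^t,\dots,u^t)$ solves the noiseless recursion with rewards $r-d^t$. Therefore
$$\mathbb E\theta^t-(u^t,\dots,u^t)=\sum_{k=1}^tK_kd^{t-k}=S_td^0+\sum_{j=1}^{t-1}S_{t-j}(d^j-d^{j-1}).$$
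The right side has norm $\lesssim BH\zeta$. Letting $t\to\infty$ gives the same bound for $\|\theta_c^\star-\theta_1^\star\|$. Thus $\|\mathbb E\theta^t-\theta^\star\|\lesssim He^{-\eta t/H}+BH\zeta$.

**The variance.** Let $M_t=\max_{k\le t}\max_{c,x}\mathbb E[\theta_c^k(x)^2]$. By A1, the variables $\xi^k_c(x)$ are uncorrelated. For $k\le t$, their variances are at most $\mathbb E[y_c^k(x)^2]\le2+2M_t$.

Each row of $K(w)$ is a linear combination of rows of $G(w)\otimes I$, with coefficients of total modulus at most $\Gamma$. By Parseval's identity, the squared entries in a fixed row of $K_1,K_2,\dots$ sum to at most $\Gamma^2v$. Then (1) gives
$$\operatorname{Var}\theta_c^t(x)\le\Gamma^2v\,(2+2M_{t-1}).$$
Since $\Gamma^2v\le1/4$ and $\|\mathbb E\theta^t\|\lesssim B$, induction yields $M_t\lesssim B^2$. The variance is therefore $\lesssim B^2\Gamma^2v$, which proves Lemma 4.2. ∎

## B Proof of the Lower Bound

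We prove Theorem 4.3. Our assumptions give $h<0.47$ and $2(1-\gamma)\le h^2\lesssim1-\gamma$, so $\epsilon\le h^4/8$. We may assume that $T_{\rm all}<\infty$. Then $1\le T_{\rm hom}\le T_{\rm all}$. Put $D=G_{11}$ and $F=\sum_jG_{1j}$.

**Step 1: Stability.** Theorem 4.1 gives $\mu(G)\le1/\gamma$. By symmetry, all rows of $|G(w)|$ have the same sum, and this sum is the spectral radius. Hence
$$|D(w)|+|F(w)-D(w)|\le\cosh h\qquad(|w|\le1).\tag{4}$$
In particular, $|D|\le2$ and $|F|\le2$.

**Step 2: Three test problems.** Take two states. The first gives a reward and leads to the second, which is absorbing with reward zero. The iterates vanish at the second state, so the targets at the first state are just the rewards.

Give every agent the reward $1$. This shows that $|1-\sum_{k\le t}F_k|\le\epsilon$ for $t\ge T_F:=T_{\rm hom}$.

Give agent $1$ the reward $1$ and the others $0$. This shows that $|1-\sum_{k\le t}D_k|\le\epsilon$ for $t\ge T_D:=T_{\rm all}$.

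Give every agent Bernoulli$(1/2)$ rewards. The variance as $t\to\infty$ shows that $\sum_kD_k^2\le4\epsilon^2$. By Cauchy–Schwarz,
$$D(e^{-s})^2\le2\epsilon^2/s\qquad(s>0).\tag{5}$$

For $f\in\{F,D\}$, expand $(1-f(w))/(1-w)=\sum_t\psi_tw^t$. We have just seen that $|\psi_t|\le\epsilon$ for $t\ge T_f$. This function is bounded by $3/|1-w|$, so Parseval's identity on $|w|=e^{-1/T_f}$ gives $\sum_{t<T_f}\psi_t^2\lesssim T_f$. Thus $\sum_{t<T_f}|\psi_t|\le C_0T_f$ for an absolute constant $C_0\ge1$. Using $|1-e^{-s}|\le|s|$, we obtain
$$|1-f(e^{-s})|\le C_0T_f|s|+\frac{2\epsilon|s|}{\operatorname{Re}s}\qquad(\operatorname{Re}s>0,\ |s|\le1).\tag{6}$$

**Step 3: Confinement to an ellipse.** Let
$$\bar s=\frac{h^3}{2C_0T_{\rm hom}},\qquad\Omega=\{s:\ 0<|s|<\bar s,\ |\arg s|<\pi/2-h\}.$$
On $\Omega$ we have $|s|/\operatorname{Re}s\le2/h$. So (6) gives $|1-F(e^{-s})|<h^3/2+4\epsilon/h\le h^3$.

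Put $h'=h+h^2$. Since $\cosh h'\ge\cosh h+h^3$, inequality (4) shows that $s\mapsto D(e^{-s})$ maps $\Omega$ into $\mathcal E_{h'}$.

**Step 4: A harmonic function that separates the foci.** Write $z=\cos^2(\phi/2)$, so that
$$|z|+|1-z|=\cosh(\operatorname{Im}\phi).\tag{7}$$
Thus $z\in\mathcal E_{h'}$ exactly when $|\operatorname{Im}\phi|<h'$. For such $z$, define
$$\Theta(z)=\sum_{n\in\mathbb Z}\operatorname{sech}\frac{\pi(\phi-2\pi n)}{2h'}.$$
The series converges locally uniformly in $\phi$, and it is even and $2\pi$-periodic. It therefore defines a holomorphic function of $z$, with removable singularities at $0$ and $1$. Every term has positive real part, so $\operatorname{Re}\Theta>0$.

Let $\tau=\sin^2(h/2)\ge h^2/5$. Taking $\phi=h$ and $\phi=\pi-h$ gives
$$\Theta(1-\tau)\ge\operatorname{sech}(\pi/2),\qquad\Theta(\tau)\lesssim\exp\Big(-\frac{\pi(\pi-h)}{2h(1+h)}\Big)\lesssim e^{-\Lambda}.\tag{8}$$

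**Step 5: Harnack's inequality.** On $[0,\infty)$, the real function $D(e^{-s})$ starts at $1$ and tends to $0$. Choose $0<s_0<s_1$ where it takes the values $1-\tau$ and $\tau$. By (5), $s_1\le2\epsilon^2/\tau^2$.

If $s_1\ge\bar s/2$, then $T_{\rm hom}\gtrsim h^3\tau^2/\epsilon^2\gtrsim h^7/\epsilon^2$. This is the first alternative.

Otherwise, let $p=\pi/(\pi-2h)$ and $\sigma=(s/\bar s)^p$. The map $s\mapsto\sigma/(1-\sigma^2)$ sends $\Omega$ conformally onto the right half-plane. There, Harnack's inequality states that a positive harmonic function $U$ satisfies $U(x_0)/U(x_1)\le x_1/x_0$ for $0<x_0<x_1$. Applied to $\operatorname{Re}\Theta(D(e^{-s}))$, it gives
$$\frac{\Theta(1-\tau)}{\Theta(\tau)}\le\frac43\Big(\frac{s_1}{s_0}\Big)^p.$$
Since $\Lambda/p=\Lambda-\pi$, the bounds (8) yield $s_1/s_0\gtrsim e^\Lambda$.

Finally, (6) gives $\tau\le C_0T_{\rm all}s_0+2\epsilon$, and $2\epsilon\le\tau/2$. Therefore
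$$T_{\rm all}\gtrsim\frac{\tau}{s_0}\gtrsim\frac{\tau e^\Lambda}{s_1}\gtrsim\frac{h^6e^\Lambda}{\epsilon^2}.$$
This is the second alternative. ∎

## C Proofs of the Upper Bounds

**Filter estimates.** On the unit circle, $|E_\eta|$ and $|\ell_b|$ are at most $1$. Their mean squares are $\eta/(2-\eta)\le\eta$ and $b/(2+b)\le b$. If $|w|\le1+\rho$ with $\rho\le\eta/3$ and $\rho\le b/2$, then $\operatorname{Re}(1-w)\ge-\rho$, and
$$|E_\eta|\le1+\frac{3\rho}\eta,\qquad|\ell_b|\le\frac1{1-\rho/b},\qquad|1-\ell_b|\le1.\tag{9}$$

**Tuning.** Let $X=H\log(1/\epsilon)\ge10$, and set $\alpha=\epsilon^2X^{-p}$ and $\eta=\min\{1,N\alpha\}\ge\alpha$. Suppose that, on every federation, a rule satisfies the conditions on $G$ in Lemma 4.2 with
$$\Gamma\le X^C,\qquad v\le X^C\alpha,\qquad\rho=\alpha/Q,\qquad1\le Q\le e^{CX},$$
where $C$ is absolute and independent of $p\ge1$.

Then $\log(e/\rho)\lesssim pX$, so $B\Gamma\sqrt v\lesssim pX^{1+5C/2-p/2}\epsilon$. For a large absolute $p$, we have $\Gamma^2v\le1/4$ and the noise term contributes at most $\epsilon/2$. The lemma then gives
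$$T_{\rm hom}\le\frac{\mathrm{poly}}\eta\le\mathrm{poly}\cdot\Big(1+\frac1{N\epsilon^2}\Big),\qquad T_{\rm all}\le\mathrm{poly}\cdot\frac Q{\epsilon^2}.\tag{10}$$
The first bound extends to $\zeta\le\epsilon/\mathrm{poly}$.

For independent learning, apply this to a single agent with $Q=10H$. By (9), $\Gamma\le2H$, and so $T_{\rm all}\le\mathrm{poly}/\epsilon^2$.

**Proof of Theorem 4.4.** For $|z|<(1-1/\cosh\lambda)^{-1}$, the number $\cosh\lambda-(\cosh\lambda-1)z$ has positive real part. It therefore equals $\cosh u$ for some $u$ with $|\operatorname{Im}u|<\pi/2$, unique up to sign. Since cosine is even, $\Phi$ is well defined and holomorphic on this disc. It has real coefficients, with $\Phi(0)=0$ and $\Phi(1)=1$. Hence (2) satisfies A2, and its rows sum to $E_\eta$.

Apply (7) with $\phi=\pi u/\lambda$. Since $\pi^2/(2\lambda)=h/(1+h)$, we get
$$\gamma\big(|\Phi|+|1-\Phi|\big)\le\gamma\cosh\frac h{1+h}\le1-\frac{\gamma h^3}{(1+h)^2}\le1-0.4h^3 .$$
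Schwarz's lemma also gives $|\Phi(z)|\le2|z|$.

Take $Q=e^\lambda$. For $|w|\le1+\rho$, (9) places $\ell_\alpha(w)$ in the disc above. It also gives $|E_\eta|\le1+3e^{-\lambda}\le1+0.1h^3$, because $e^{-\Lambda}\le6/\Lambda^3$. Thus $\gamma\|G\|\le1-0.3h^3$, and the Neumann series gives $\Gamma\le4/h^3$.

On the unit circle, each row of $G$ has Euclidean norm at most $2|\ell_\alpha|+2|E_\eta|/\sqrt N$. So $v\le8(\alpha+\eta/N)\le16\alpha$. The theorem follows from (10). ∎

**Proof of Theorem 4.6.** If $N\le m$, independent learning satisfies both bounds, because $m\le\mathrm{poly}$. Let $N>m$. Rule (3) satisfies A2, and its rows sum to $E_\eta$.

Take $Q=2/\delta$ and $|w|\le1+\rho$. By (9),
$$\tilde\gamma:=\gamma|E_\eta|\le1-8\delta,\qquad|a_i|\le1+\delta,\qquad|1-a_i|\le1,\qquad\|G\|\le10.$$
The identity $\ell_b(1-\ell_{b'})=(b/b')\,\ell_{b'}(1-\ell_b)$ gives
$$|a_1|\,|1-a_2|\le2\delta^2,\qquad|a_2-a_1|\,|1-a_3|\le\delta^3/4.\tag{11}$$
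By the first inequality, one of $|a_1|$ and $|1-a_2|$ is at most $2\delta$. Hence $\tilde\gamma(|a_1|+|1-a_2|)\le1-\delta$. We also have $\tilde\gamma|a_3|\le1-\delta$.

Suppose that $x=\gamma G(w)Px+z$, and let $u_i$ be the largest $\|x_c\|$ in group $i$. Taking norms in (3) and moving each group's own term to the left gives
$$u_i\le(1-\delta)u_{i-1}+\delta^{-1}\big(|a_2-a_1|u_0+\|z\|\big)\qquad(i\ge1),$$
$$u_0\le\delta^{-1}\big(|1-a_3|u_m+\|z\|\big).$$
Iterating the first inequality yields
$$u_i\le(1-\delta)^iu_0+\delta^{-2}\big(|a_2-a_1|u_0+\|z\|\big).$$
Insert the case $i=m$ into the bound for $u_0$, and use (11) together with $(1-\delta)^m\le\delta/4$. This gives $u_0\le u_0/2+2\delta^{-3}\|z\|$, and then $\|x\|\lesssim\delta^{-5}\|z\|$. So $I-\gamma GP$ is invertible, with $\Gamma\lesssim\delta^{-5}$.

On the unit circle, each row of $G$ has Euclidean norm $\lesssim|a_1|+|a_3|+|E_\eta|\sqrt{m/N}$. Hence $v\lesssim\delta^{-5}\alpha+m\eta/N\lesssim\delta^{-5}\alpha$. The theorem follows from (10). ∎

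## D Proofs for PF-LSA

**Proof of Corollary 5.1, parts 1 and 2.** Let $F=E_\eta$, $L=E_{\eta\beta}$ and $s=(1/w-1)/(\eta\beta)$. Then $L=1/(1+s)$ and $F=1/(1+\beta s)$.

On the unit circle, $|F|\le1$ and $|1+s|^2=1+(1-\eta\beta)|s|^2$. By Cauchy–Schwarz,
$$\|G\|\le|L|+|F-L|=\frac{1+(1-\beta)|s||F|}{|1+s|}\le\frac{1+(1-\beta)|s|}{\sqrt{1+(1-\beta)|s|^2}}\le\sqrt{2-\beta}.\tag{12}$$
The maximum principle extends the bound on $\|G\|$ to the disc, so $\mu(G)\le\sqrt{2-\beta}$.

When $\eta=1$ and $|s|=1$, the last two inequalities in (12) are equalities. Moreover,
$$\operatorname{spr}|G|=\Big|L+\frac{F-L}N\Big|+\Big(1-\frac1N\Big)|F-L|\ge\Big(1-\frac2N\Big)\big(|L|+|F-L|\big).$$
Both parts now follow from Theorem 4.1. ∎

**Proof of Corollary 5.1, part 3.** Let $\mathcal S=[N]\times\mathbb Z_8$ and $\omega=e^{i\pi/4}$. Agent $c$ moves from $(c,k)$ to $(c,k+1)$. For $j\ne c$, it moves from $(j,k)$ to $(c,k-1)$.

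Consider the vectors with $x_c(c,k)=p\,\omega^k$ and $x_c(j,k)=q\,\omega^k$ for $j\ne c$. They form a two-dimensional space that is invariant under $W$ and under $A=I-\gamma P$. With $d=(2N-1)/N^2$, these operators act on $(p,q)$ as
$$\begin{pmatrix}d&1-d\\ d-\beta&1-d+\beta\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-\gamma\omega&0\\-\gamma\bar\omega&1\end{pmatrix}.$$
Their product has determinant $\beta(1-\gamma\omega)$ and trace $1+\beta-\gamma(d\omega+(1-d)\bar\omega)$. Its eigenvalues $\lambda_1,\lambda_2$ therefore satisfy
$$\beta|1-\gamma\omega|^2\operatorname{Re}\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big)=1-\sqrt2\gamma+\beta\Big(1-\frac\gamma{\sqrt2}\Big)+\gamma^2d<1-\sqrt2\gamma+\frac5{2N}\le0.$$
So $WA$ has an eigenvalue, say $\lambda_1$, with negative real part.

Let $\nu=(\nu_1,\dots,\nu_N)$ be a left eigenvector of the full matrix $WA$ for $\lambda_1$. If $\sum_c\nu_c=0$, then $\nu W=\beta\nu$, and $\lambda_1/\beta$ would be an eigenvalue of $A$. This is impossible, since the spectrum of $A$ lies in the right half-plane.

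We can therefore choose a real vector $V$ near $(H/2)\mathbf 1$ with $\sum_c\nu_cV\ne0$. Set $r_c=(I-\gamma P_c)V$. These rewards lie in $[0,1]$, and $\theta_c^\star=V$ for all $c$. Finally,
$$\nu(\theta^t-\theta^\star)=-(1-\eta\lambda_1)^t\sum_c\nu_cV,$$
and $|1-\eta\lambda_1|>1$ for every $\eta>0$. ∎

**Proof of Corollary 5.2.** Let $\chi=1-\sqrt2\gamma_0$. For $\alpha\in(0,1]$, take $\eta=\min\{1,N\alpha\}$, $\beta=\alpha/\eta$ and $\rho=\chi\alpha/24$.

For $|w|\le1+\rho$ and $a\in[\alpha,1]$, we have $|E_a'(w)|\le4/a$. Hence $\|G'\|\le12/\alpha$. Together with (12), this gives $\gamma\|G\|\le1-\chi/2$ on that disc, so $\Gamma\le2/\chi$.

Each row of $G$ has squared Euclidean norm $|F|^2/N+(1-1/N)|L|^2$, so $v\le2\alpha$. Choose $\alpha=c\,\epsilon^2/\log^2(1/\epsilon)$ with $c=c(\gamma_0)$ small enough. Lemma 4.2 gives part 1.

For part 2, let $n=\lceil H\rceil$. Independent $n$-step rollouts satisfy A1 with kernels $P_c^n$, discount factor $\gamma^n\le1/e$ and rewards in $[0,H]$. The value functions are unchanged, and identical agents remain identical. Divide the rewards by $H$ and apply part 1 with accuracy $\epsilon/H$. Each round uses $n$ transitions per agent and state, which gives the stated bounds. ∎
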